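# A Short Proof of the Exploration Bound for Transferred Action-values

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-values transferred from another task can spare a reinforcement learner part of its exploration. Mann and Choe [2012] proved this for Delayed Q-learning, assuming only that one nearly optimal action in each state starts with an optimistic value. We give a short, self-contained proof of their theorem. The main step is that the excess Bellman residual at a visit to a state-action pair is at most the decrease of that pair's estimate over two batches' worth of visits, so the residuals telescope. A one-step recursion then turns their sum into a bound on mistakes. The argument needs no induced MDP and no general PAC-MDP theorem. It also improves the factor $\epsilon^{-4}(1-\gamma)^{-8}$ in the bound to $\epsilon^{-3}(1-\gamma)^{-6}$, with the same algorithm and the same optimality loss.

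**Keywords:** Reinforcement Learning, Transfer Learning, Delayed Q-learning, Sample Complexity

## 1. Introduction

Transfer in reinforcement learning (RL) often consists of copying action-values from a solved task into a new one [Taylor et al., 2007]. For a learner that explores by optimism, low copied values discourage some actions from ever being tried. This saves exploration, but it may exclude the best action. Mann and Choe [2012] quantified both effects for Delayed Q-learning (DQL) [Strehl et al., 2006]. Their Theorem 2 bounds the sample complexity of DQL started from a *weak admissible heuristic*, and their Theorem 3 applies the bound to transfer.

The only earlier proof we know is theirs. It maintains a set of well-modeled pairs, builds an induced MDP from that set, truncates the horizon, and invokes a modified form of the PAC-MDP theorem of Strehl et al. [2009]. Later analyses of DQL variants use the same framework [Oh and Iyengar, 2018; Zehfroosh and Tanner, 2020].

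Our proof draws on several earlier ideas. The count of batches, the inductive proof of optimism, and the observation that a large residual forces an update within two batches' worth of visits are due to Strehl et al. [2006, 2009]. The elimination of low-valued pairs is due to Mann and Choe [2012]. Zhang et al. [2020] bound the sample complexity of other algorithms through sums of clipped Bellman residuals, and Liu and Su [2020] bound discounted regret by summing a one-step recursion along the trajectory. We add a telescoping inequality for the residuals of DQL (Lemma 7) and a clipped recursion that counts mistakes directly (Lemma 5). This has three benefits:

1. The proof has four short lemmas. Its only outside tools are the Azuma–Hoeffding inequality and Ville's inequality.
2. It works on the actual trajectory in the actual MDP, with no well-modeled set, escape events, or truncated horizon.
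3. The bound is smaller by a factor of $1/(\epsilon(1-\gamma)^2)$, apart from logarithms.

Section 2 describes the setting and the algorithm. Section 3 states the bound for weak admissible heuristics, and Section 4 applies it to transfer. Sections 5 and 6 discuss the result and conclude. The Appendix contains the remaining proofs.

## 2. Background

Let $M=\langle S,A,T,R,\gamma\rangle$ be a Markov decision process (MDP) with $N$ states, $K$ actions and discount $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and may be random, with mean $R(s,a)$. Put $H=1/(1-\gamma)$, so that $1+\gamma H=H$. For a pair $z=(s,a)$ and a function $V:S\to\mathbb R$, define the backup
$$BV(z)=R(z)+\gamma\sum_{s'}T(s'\mid z)V(s').$$
The optimal values satisfy $Q^*=BV^*$ and $V^*(s)=\max_aQ^*(s,a)$, and they lie in $[0,H]$.

At time $t=1,2,\dots$ the algorithm $\mathcal A$ plays the pair $z_t=(s_t,a_t)$, receives $r_t$, and moves to $s_{t+1}$. Let $E_t$ denote expectation given the history up to and including $s_t$. The sample complexity of exploration [Kakade, 2003] counts the times at which the algorithm's own value
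$$v_t=V^{\mathcal A_t}(s_t)=E_t\sum_{k\ge0}\gamma^kr_{t+k}$$
is too far below $V^*(s_t)$. By the tower property,
$$v_t=E_t[r_t+\gamma v_{t+1}].\tag{1}$$

DQL has a batch size $m$ and a tolerance $\epsilon_1>0$. It stores a table $Q_t$, and we write $V_t(s)=\max_aQ_t(s,a)$. It plays greedily, with any tie-breaking rule, so $Q_t(z_t)=V_t(s_t)$. Each pair is *awake* or *asleep* (its LEARN flag), and all pairs start awake. If $z_t$ is awake, the target
$$y_t=r_t+\gamma V_t(s_{t+1})$$
joins the current batch of $z_t$. A batch *begins* with its first target and *closes* with its $m$-th. When a batch closes with mean $\bar y$, one of two things happens:

- If $Q_t(z_t)-\bar y\ge2\epsilon_1$, there is an *update*: $Q_{t+1}(z_t)=\bar y+\epsilon_1$, and all pairs wake.
- Otherwise the table is unchanged. In this case $z_t$ falls asleep if no pair has been updated since the batch began.

This is the formulation of Strehl et al. [2009]. A remark in Section A.2 covers the slightly different flag rule of Strehl et al. [2006].

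We use two standard inequalities.

- **Azuma–Hoeffding** [Hoeffding, 1963; Azuma, 1967]. Let $\xi_1,\dots,\xi_m$ be martingale differences, each lying in an interval of length $H$ determined by the past. Then $\Pr[|\sum_i\xi_i|\ge m\rho]\le2e^{-2m\rho^2/H^2}$ for every $\rho>0$.
- **Ville** [1939]. A nonnegative supermartingale that starts at $1$ ever reaches $1/p$ with probability at most $p$.

We write $x^+=\max(x,0)$. Constants in $O(\cdot)$ are absolute, and logarithms inside $O(\cdot)$ are read as at least $1$.

## 3. Exploration from a Weak Admissible Heuristic

The condition of Mann and Choe [2012] asks for optimism at just one good action in each state.

**Definition 1** *Let $\alpha\ge0$. A function $W:S\times A\to(-\infty,H]$ is an **$\alpha$-weak admissible heuristic** if every state $s$ has an action $\tilde a_s$, called its witness, with*
$$V^*(s)-\alpha\le Q^*(s,\tilde a_s)\le W(s,\tilde a_s).\tag{2}$$

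We do not require $\alpha$ to be minimal. Mann and Choe display the cap $W\le H$ only at witnesses, but their proof assumes it at every pair (see their Theorem 4). Some cap is necessary, since a zero-reward self-loop with an arbitrarily large initial value is played for arbitrarily long.

From now on DQL starts at $Q_1=W$. Three facts hold on every run.

1. An update lowers one entry by at least $\epsilon_1$. Hence $Q_t$, $V_t$ and $BV_t$ are nonincreasing in $t$.
2. $V_t$ and $y_t$ lie in $[0,H]$. Indeed $0\le V_1\le H$ by Definition 1, and by induction all targets and all newly written entries are nonnegative.
3. The entry of a pair that is ever played lies in $[0,H]$ at all times. It equals $V_t(s_t)$ at the first visit, and later values are nonnegative.

Call a run **$\rho$-accurate** if every closed batch satisfies
$$BV_{t''}(z)-\rho\le\bar y\le BV_{t'}(z)+\rho,\tag{3}$$
where $z$ is its pair, $t'$ is the time it began, and $t''$ is the time it closed. For $\rho\ge\epsilon_1$, define
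$$\beta=(\alpha+\rho-\epsilon_1)H,\qquad L=\{(s,a):W(s,a)\ge V^*(s)-\beta\},\qquad n=|L|.\tag{4}$$
The main case is $\rho=\epsilon_1$, where $\beta=\alpha H$.

**Lemma 1** *(Optimism and Elimination) On a $\rho$-accurate run with $\rho\ge\epsilon_1$, we have $V_t\ge V^*-\beta$ and $z_t\in L$ for all $t$.*

**Proof** We show by induction that $Q_t(s,\tilde a_s)\ge V^*(s)-\beta$ for all $s$, which implies $V_t\ge V^*-\beta$. For $t=1$ this follows from (2). Suppose it holds at time $t$, and a witness pair $z=(s,\tilde a_s)$ is updated at that time. By (3) and (2),
$$Q_{t+1}(z)\ge BV_t(z)-\rho+\epsilon_1\ge Q^*(z)-\gamma\beta-\rho+\epsilon_1\ge V^*(s)-\gamma\beta-(1-\gamma)\beta.$$
This completes the induction. Finally, $W(z_t)\ge Q_t(z_t)=V_t(s_t)\ge V^*(s_t)-\beta$, so $z_t\in L$. ■

Fix $\epsilon>0$ and $\delta\in(0,1]$. Call time $t$ a **mistake** if
$$V^{\mathcal A_t}(s_t)<V^*(s_t)-\Big(\epsilon+\frac{\alpha}{1-\gamma}\Big).$$
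There are no mistakes when $\epsilon\ge H$, so we assume $\epsilon<H$.

**Theorem 2** *Run DQL from an $\alpha$-weak admissible heuristic $W$. Put $\rho=\epsilon/(5H)$, and suppose that $0<\epsilon_1\le\rho$ and*
$$m\ge\frac{H^2}{2\rho^2}\ln\frac{4u}{\delta},\qquad\text{where }u=NK\Big(1+\frac{NKH}{\epsilon_1}\Big).\tag{5}$$
*Then, with probability at least $1-\delta$, only the $n$ pairs of $L$ are played and there are at most $50\,mnH^2/\epsilon$ mistakes.*

The proof is in the Appendix. Substituting parameter values gives the theorem of Mann and Choe, both in a sharper form and as they state it.

**Corollary 3** *Let $X=|\{(s,a):W(s,a)<V^*(s)-\alpha-\frac{\alpha}{1-\gamma}\}|$, and let $m$ be the least integer satisfying (5).*

*(a) Take $\epsilon_1=\epsilon(1-\gamma)/5$. With probability at least $1-\delta$, no pair counted by $X$ is played and the number of mistakes is*
$$O\left(\frac{NK-X}{\epsilon^3(1-\gamma)^6}\ln\frac{NK}{\delta\epsilon(1-\gamma)^2}\right).\tag{6}$$

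*(b) [Mann and Choe, 2012, Theorem 2] There is $\epsilon_1=O(\epsilon(1-\gamma))$ for which $m=O\big(\frac{\ln(NK/\delta)}{\epsilon_1^2(1-\gamma)^2}\big)$ and, with probability at least $1-\delta$, the number of mistakes is*
$$O\left(\frac{NK-X}{\epsilon^4(1-\gamma)^8}\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\,\ln\frac{NK}{\delta\epsilon(1-\gamma)}\right).\tag{7}$$

Up to constants, part (a) uses the parameters of the original proof, and (6) is at most (7). The original proof has $\ln(u/\delta)$ in the batch size (its Eq. 13), whereas the original statement has $\ln(NK/\delta)$. Part (b) covers that stricter reading, and it is our only reason for allowing $\epsilon_1<\rho$.

## 4. Transferring Action-values

Now let $M$ be the target task. Suppose that a source task has optimal action-values $Q^*_{\rm src}$, with estimates satisfying $|\hat Q_{\rm src}-Q^*_{\rm src}|\le\epsilon_{\rm src}$. An intertask mapping $h$ sends a set $D\subseteq S\times A$ of target pairs to source pairs. The transferred table is
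$$W(z)=\begin{cases}\min\{\hat Q_{\rm src}(h(z))+\epsilon_{\rm src},\,H\}&\text{if }z\in D,\\ H&\text{otherwise.}\end{cases}\tag{8}$$
As in Mann and Choe [2012], assume that each state $s$ with a pair in $D$ has an action $\tilde a$ such that
$$Q^*(s,\tilde a)\ge V^*(s)-\alpha,\quad\text{and either }(s,\tilde a)\notin D\text{ or }Q^*(s,\tilde a)\le Q^*_{\rm src}(h(s,\tilde a)).\tag{9}$$

**Theorem 4** *Assume (9), start DQL from (8), and let*
$$Y=\Big|\Big\{(s,a)\in D:\hat Q_{\rm src}(h(s,a))<V^*(s)-\Big(\alpha+\frac{\alpha}{1-\gamma}+\epsilon_{\rm src}\Big)\Big\}\Big|.$$
*Then both parts of Corollary 3 hold with $Y$ in place of $X$.*

This gives Theorem 3 of Mann and Choe [2012]; the proof is in the Appendix. The guarantee that the $Y$ pairs are never explored comes from part (a). As in the original proof, it uses the batch size containing $\ln(u/\delta)$.

## 5. Discussion

The simplification and the improved bound have the same source. The earlier argument charges each large residual the full range $H$, but credits each update with a decrease of only $\epsilon_1$. Lemma 7 compares the actual residual with the actual decrease, which saves the ratio $H/\epsilon_1$.

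Taking $W\equiv H$ and $\alpha=0$ gives (6) for ordinary DQL, with $X=0$. We have not found this bound in the literature. Dong et al. [2019, Theorem 2] give MDPs of constant size on which DQL makes $\Omega(\epsilon^{-3})$ mistakes for fixed $\delta$, so the power of $\epsilon$ in (6) matches their lower bound.

The argument has limits. It relies on a nonincreasing table, it leaves the optimality loss $\alpha/(1-\gamma)$ unchanged, and it does not settle the best power of $1-\gamma$ for DQL. Without transfer, other model-free algorithms have smaller sample complexity [Zhang et al., 2020].

## 6. Conclusion

When every batch mean is accurate, the witnesses keep the estimates of DQL nearly optimistic, and the decrease of the table bounds the total excess residual. One martingale inequality converts this total into a number of mistakes. These steps prove the guarantees of Mann and Choe with a smaller bound.

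## Appendix

Sections A.1–A.3 assume the hypotheses of Theorem 2. Define
$$
\begin{aligned}
e_t&=\big(Q_t(z_t)-BV_t(z_t)-3\rho\big)^+ &&\text{(excess residual)},\\
d_t&=Q_t(z_t)-Q_{t+1}(z_t) &&\text{(decrease of the table)},\\
x_t&=\big(V_t(s_t)-v_t-3\rho H\big)^+ &&\text{(excess overestimate)}.
\end{aligned}
$$
All three lie in $[0,H]$ on every run, by the facts in Section 3.

### A.1. From Residuals to Values

The first lemma does not assume that the run is accurate. Its exponential supermartingale is the standard one for comparing a sum of bounded nonnegative variables with the sum of their conditional means [Freedman, 1973].

**Lemma 5** *With probability at least $1-\delta/2$,*
$$\frac1{2H}\sum_tx_t\le\sum_t(e_t+d_t)+H+3H^2\ln\frac2\delta.$$

**Proof** Greedy play gives $V_t(s_t)\le3\rho+e_t+BV_t(z_t)$. Only the entry of $z_t$ can change at time $t$, so $V_t\le V_{t+1}+d_t$. Taking conditional expectations,
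$$V_t(s_t)\le3\rho+E_t\big[e_t+d_t+r_t+\gamma V_{t+1}(s_{t+1})\big].$$
Subtract (1) and the identity $3\rho H=3\rho+\gamma\cdot3\rho H$, and take positive parts. This gives
$$x_t\le E_t[c_t],\qquad\text{where }c_t=e_t+d_t+\gamma x_{t+1}\in[0,3H].\tag{10}$$

Put $\lambda=1/(3H^2)$ and $\theta=(1+\gamma)/2$. For $0\le w\le1-\gamma$ we have $\exp(-w)\le1-w+w^2/2\le1-\theta w$. Since $0\le\lambda c_t\le1-\gamma$, inequality (10) yields
$$E_t[\exp(-\lambda c_t)]\le1-\theta\lambda x_t\le\exp(-\theta\lambda x_t).$$
Hence $\exp\big(\lambda\sum_{t\le J}(\theta x_t-c_t)\big)$, for $J=0,1,\dots$, is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\delta/2$, every $J$ satisfies
$$\theta\sum_{t\le J}x_t\le\sum_{t\le J}(e_t+d_t)+\gamma\sum_{t\le J}x_{t+1}+3H^2\ln\frac2\delta.$$
Now use $\sum_{t\le J}x_{t+1}\le\sum_{t\le J}x_t+H$ and $\theta-\gamma=1/(2H)$, and let $J\to\infty$. ■

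### A.2. Two Lemmas on Delayed Q-learning

**Lemma 6** *The run is $\rho$-accurate with probability at least $1-\delta/2$.*

**Proof** Each entry is updated at most $H/\epsilon_1$ times. The updates therefore divide time into at most $1+NKH/\epsilon_1$ intervals on which $Q_t$ is constant. A pair begins at most one batch in each interval, because closing that batch within the interval either ends the interval or puts the pair to sleep. So it suffices to consider the $j$-th batch of $z$ for at most $u$ fixed choices of $(z,j)$.

Fix one choice. If this batch receives its $i$-th target at time $t$, let $\xi_i=y_t-BV_t(z)$. If it never receives an $i$-th target, let $\xi_i=0$. Whether time $t$ contributes to the batch is decided before $r_t$ and $s_{t+1}$ are drawn. Thus $\xi_1,\dots,\xi_m$ are martingale differences, each with conditional range of length at most $H$. By Azuma–Hoeffding and (5), $|\sum_i\xi_i|\ge m\rho$ has probability at most $\delta/(2u)$.

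By a union bound, with probability at least $1-\delta/2$ the mean of every closed batch is within $\rho$ of the average of $BV_t(z)$ over its collection times. Since $BV_t(z)$ is nonincreasing in $t$, (3) follows. ■

The next lemma is a quantitative form of the $2m$-visit argument of Strehl et al. [2006, Lemma 4].

**Lemma 7** *On a $\rho$-accurate run, every pair $z$ satisfies $\sum_{t:\,z_t=z}e_t\le2mH$.*

**Proof** Let $q_j$ be the entry of $z$ at the start of its $j$-th visit, and put $q_j=0$ if there is no such visit. This sequence is nonincreasing and lies in $[0,H]$. We claim that if the $j$-th visit occurs at time $t$, then
$$q_{j+2m}\le BV_t(z)+3\rho.\tag{11}$$

This is immediate if visit $j+2m$ never occurs. Otherwise, some batch of $z$ closes before that visit and begins at a time $t'$ with $V_{t'}\le V_t$. To see this, consider visits $j,\dots,j+2m-1$.

- If $z$ is awake at all of them, they contain a whole batch, and it begins at a time $t'\ge t$.
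- If $z$ is asleep at one of them, at time $\tau\ge t$, take the batch that last put it to sleep. No update occurred from the beginning of that batch until $\tau$, so $V_{t'}=V_\tau\le V_t$.

Just after a batch closes, the entry of its pair is at most $\bar y+2\epsilon_1$, whether or not there was an update. By (3) and $\epsilon_1\le\rho$,
$$q_{j+2m}\le\bar y+2\epsilon_1\le BV_{t'}(z)+3\rho\le BV_t(z)+3\rho,$$
which proves (11).

Since $Q_t(z)=q_j$, it follows that $e_t\le q_j-q_{j+2m}$. The sum over $j$ telescopes to at most $q_1+\dots+q_{2m}\le2mH$. ■

**Remark** In Strehl et al. [2006], the test for sleeping looks back to the close of the pair's previous batch, and waking uses one visit at which no target is collected. A pair then begins at most two batches per interval, so it suffices to double $u$. Lemma 7 still holds, since the rest of a batch, one waking visit and a whole batch take at most $(m-1)+1+m=2m$ visits.

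### A.3. Proof of Theorem 2

**Proof** With probability at least $1-\delta$, the conclusions of Lemmas 5 and 6 both hold. Consider such a run. By Lemma 1, only the $n$ pairs of $L$ are played. Their entries stay in $[0,H]$, so $\sum_td_t\le nH$, and Lemma 7 gives $\sum_te_t\le2mnH$. Since $\rho<1/5$, condition (5) implies $3H^2\ln(2/\delta)\le m$. Lemma 5 now gives
$$\sum_tx_t\le2H\,(2mnH+nH+H+m)\le10\,mnH^2.$$

By Lemma 1, $V_t(s_t)\ge V^*(s_t)-\alpha H-\rho H$. At a mistake, $v_t<V^*(s_t)-\alpha H-5\rho H$, and so $x_t>\rho H=\epsilon/5$. There are therefore at most $50\,mnH^2/\epsilon$ mistakes. ■

### A.4. Proof of Corollary 3

**Proof** Put $G=H^2/\epsilon>1$ and $\ell=1+\ln(NK/\delta)$. Then $H/\rho=5G$, and Theorem 2 allows at most $50\,mnG$ mistakes. Because $\epsilon(1-\gamma)<1$, any bound of order $(NK-X)G^4\ell$ implies (7).

(a) Here $\epsilon_1=\rho$ and $\beta=\alpha H$. The pairs counted by $X$ lie outside $L$, so they are not played and $n\le NK-X$. Also $u=NK(1+5NKG)$, so $m=O(G^2(\ell+\ln G))$. The number of mistakes is $O((NK-X)G^3(\ell+\ln G))$, which is (6). This implies (7), since $\ell+\ln G\le\ell G$.

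(b) If $G\le K^2$, then $\ln G\le2\ell$, and the parameters of (a) already have the required form.

If $G>K^2$, put $g=1+\ln G\le2\sqrt G$ and $\epsilon_1=\rho/\sqrt g$. Then $\ln(4u/\delta)=O(\ell g)$, so
$$m=O(\ell gH^2/\rho^2)=O(\ell H^2/\epsilon_1^2),$$
as required. Using $n\le NK$, Theorem 2 gives $O(NKg\,G^3\ell)$ mistakes. Now $Kg\le2G$, and $N\le NK-X$ because $X$ counts no witness pair. The number of mistakes is therefore $O((NK-X)G^4\ell)$. ■

### A.5. Proof of Theorem 4

**Proof** The table (8) is at most $H$. If a state has no pair in $D$, any optimal action is a witness. For any other state $s$, take $\tilde a$ from (9) and put $z=(s,\tilde a)$. If $z\notin D$, then $W(z)=H\ge Q^*(z)$. If $z\in D$, then
$$\hat Q_{\rm src}(h(z))+\epsilon_{\rm src}\ge Q^*_{\rm src}(h(z))\ge Q^*(z),$$
so both terms of the minimum in (8) are at least $Q^*(z)$. Thus $W$ is an $\alpha$-weak admissible heuristic.

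A pair $(s,a)$ counted by $Y$ has $W(s,a)\le\hat Q_{\rm src}(h(s,a))+\epsilon_{\rm src}<V^*(s)-\alpha-\alpha H$, so it is also counted by $X$. Hence $NK-X\le NK-Y$, and Corollary 3 gives the result. ■
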